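\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\ba{{\bm a}}
\def\bb{{\bm b}}
\def\bc{{\bm c}}
\def\bp{{\bm p}}
\def\bv{{\bm v}}
\def\bw{{\bm w}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\sX{{\mathbf X}}
\def\sY{{\mathbf Y}}

\begin{document}

\title{Two-Dimensional Subblock Enumeration:\\
A Short Optimality Proof for Stationary Sources\\
and a Correction for General Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ota and Morita extended compression via substring enumeration (CSE) to two-dimensional sources, and stated that its average rate equals the sup-entropy rate of every general source. In that generality the statement is false, for their code and for every other prefix code. We give a short proof for all stationary sources, ergodic or not, and for every general source that satisfies the lemma on which their argument depends. The proof replaces the input by a uniformly chosen block with the same frequencies of small subblocks and applies subadditivity of entropy once. It needs no counting of type classes. For an arbitrary general source, we show that the rate is exactly the sup-entropy rate of the resampled source. Non-primitive inputs, which the original code excludes, are handled with a one-bit flag.
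\end{abstract}

\section{Introduction}
Compression via substring enumeration (CSE) goes back to Dub\'e and Beaudoin~\cite{DB10}, who in 2010 described a binary string by the frequencies of the substrings of its circular version. Its universality was studied by Yokoo~\cite{Yo11} and by Dub\'e and Yokoo~\cite{DY11}. In~\cite{OM17}, Ota and Morita replaced the circle by a flat torus and obtained a CSE for two-dimensional (2D) sources. Their main theorem states that its codeword length $\ell$ satisfies
\begin{equation}
\limsup_{m,n\to\infty}\frac{E[\ell(X^{[m,n]})]}{mn}=\hat H(\sX)
\label{eq:claim}
\end{equation}
for every general source $\sX$, where $\hat H$ is the sup-entropy rate. A journal version with Manada followed~\cite{OMM19}. We have not had access to its full text, so our comparisons refer to~\cite{OM17}. Outside the CSE literature, Kr\"uger et al.~\cite{KMSS13} built universally typical sets for ergodic random fields by packing and counting, and Baryshnikov et al.~\cite{BDS16} studied the number of types on a torus.

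The argument in~\cite{OM17} first reduces $\ell$ to the logarithm of the size of a type class. It then bounds this size by an empirical entropy (Lemma~2 there, stated without proof), applies Jensen's inequality, and takes the limit of the entropy of windows of growing size (Lemma~4 there). The last step is not valid for all general sources, and neither is~(\ref{eq:claim}). Section~\ref{sec:counter} gives a counterexample. The theorem therefore cannot be proved as printed.

To prove~(\ref{eq:claim}) where it is true, we keep the first reduction and replace the other three steps by one observation. If the input is resampled uniformly from its type class, then all small windows of the new block have the same known distribution, so a single tiling bounds its entropy. For a stationary source, tiles of a fixed size suffice. The same inequality covers every general source for which Lemma~4 of~\cite{OM17} holds, and one more line gives the exact rate of every general source.

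The tools are not new. Taking a uniform element of a symmetric set and applying subadditivity is a classical counting method; see~\cite[Theorem~3.1]{Ga14}. Uniform sampling from a type class is used for universal simulation by Merhav and Weinberger~\cite{MW04}. Shift invariance of periodized empirical distributions is exploited in large deviation theory~\cite{Ge93}. Our contribution is the use of these ideas for the 2D CSE, together with the corrected statement. No lemma of~\cite{OM17} is assumed.

\section{Basic Notations and Definitions}
\subsection{Block, Flat Torus, and Frequency}
Let $\cX=\{0,\dots,J-1\}$ with $J\ge2$, and let $\cX^{[m,n]}$ be the set of blocks over $\cX$ with $m$ rows and $n$ columns. We write $\log$ for $\log_2$, and $\bv\!:\!\bw$ for $\bv$ with $\bw$ attached on its right.

The coordinates of $\bp\in\cX^{[m,n]}$ are read modulo $m$ and $n$, which makes $\bp$ a \emph{flat torus}. The set of cyclic shifts of $\bp$ is denoted by $[\bp]$, and $\bp$ is \emph{primitive} if $|[\bp]|=mn$. Two blocks in $\cX^{[m,n]}$ are \emph{of the same kind} if both are primitive or neither is.

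For $k\le m$ and $l\le n$, each of the $mn$ positions of the torus is the top left corner of one $k\times l$ \emph{window}. The \emph{frequency} $N(\bw|\bp)$, or $N(\bw)$, is the number of positions whose window equals $\bw$. An empty block has frequency $mn$. If $\bv$ has width less than $n$, then
\begin{equation}
N(\bv)=\sum_{\ba}N(\ba\!:\!\bv)=\sum_{\bc}N(\bv\!:\!\bc),
\label{eq:marg}
\end{equation}
where $\ba$ and $\bc$ run over columns. The same holds for rows. Thus the frequencies of one size determine those of all smaller sizes.

\subsection{Type Class}
Let $m,n\ge J^J$, and put
\[
K=\bigl\lfloor\sqrt{\log_J\log_J m}\bigr\rfloor,\qquad
L=\bigl\lfloor\sqrt{\log_J\log_J n}\bigr\rfloor.
\]
A nonempty block is \emph{small} if its height is at most $K$ and its width is at most $L$. Otherwise it is \emph{large}. The \emph{type class} $\cT(\bp)$ consists of the blocks of the same kind as $\bp$ in which every small block has the same frequency as in $\bp$. Type classes partition $\cX^{[m,n]}$, and each is closed under cyclic shifts.

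\subsection{Source and Resampled Source}
A \emph{general source} $\sX$ is an arbitrary family of random blocks $X^{[m,n]}\in\cX^{[m,n]}$. Its sup-entropy rate is
\[
\hat H(\sX)=\limsup_{m,n\to\infty}\frac{H(X^{[m,n]})}{mn}.
\]
It is \emph{stationary} if every $k\times l$ window of $X^{[m,n]}$ that does not wrap around the torus is distributed as $X^{[k,l]}$. The top left corners of any shift-invariant random field form such a source.

We derive two objects from a general source $\sX$.
\begin{itemize}
\item The \emph{resampled source} $\sY$: given $X^{[m,n]}=\bp$, the block $Y^{[m,n]}$ is uniform on $\cT(\bp)$.
\item The \emph{random window} $W_{k,l}$: the $k\times l$ window of $X^{[m,n]}$ at an independent uniform position. Its distribution depends on $m,n$ and is given by
\[
\Pr\{W_{k,l}=\bw\}=E[N(\bw|X^{[m,n]})]/mn.
\]
\end{itemize}

We use the following textbook facts~\cite{CT06}. Entropy is subadditive, and conditioning does not increase it. The lengths of a binary prefix code satisfy Kraft's inequality, and hence $H(U)\le E[\ell(U)]$ for any random input $U$. Arithmetic coding gives a prefix code in which a sequence of assigned probability $P$ has length between $-\log P$ and $-\log P+2$.

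\section{Review of the Two-Dimensional CSE}\label{sec:code}
We recall the code of~\cite{OM17} for an input $\bp\in\cX^{[m,n]}$. List all nonempty blocks of height at most $m$ and width at most $n$ as $\bb_1,\dots,\bb_M$, with the small blocks $\bb_1,\dots,\bb_S$ first. Each of the two groups is sorted by height, then by width, then lexicographically column by column. Every block thus comes after all blocks of the sizes that fit properly inside it.

Let $\cT_i$ be the set of blocks of the same kind as $\bp$ that agree with $\bp$ on the frequencies of $\bb_1,\dots,\bb_i$. The $m\times n$ windows of $\bp$ are its shifts, so
\begin{equation}
\cT_S=\cT(\bp),\qquad \cT_M=[\bp].
\label{eq:ends}
\end{equation}

Suppose that $\bb=\ba\!:\!\bw\!:\!\bc$, where $\ba,\bc$ are columns and $\bw$ may be empty. Then $N(\bb)$ counts the occurrences of $\bw$ that are both preceded by $\ba$ and followed by $\bc$. Hence it lies in the \emph{column interval}
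\begin{align*}
\max\{0,N(\ba\!:\!\bw)&+N(\bw\!:\!\bc)-N(\bw)\}\\
&\le N(\bb)\le\min\{N(\ba\!:\!\bw),N(\bw\!:\!\bc)\}.
\end{align*}
A block of height at least two likewise has a \emph{row interval}.

The encoder goes through the list and skips $\bb$ in the following cases.
\begin{itemize}
\item[(S1)] Deleting the first and last columns of $\bb$, or its first and last rows, leaves a block of frequency zero.
\item[(S2)] The column or row interval of $\bb$ is a single point.
\item[(S3)] The block $\bb$ is the symbol $J-1$; or $\bb$ has width at least two and its first or last column is $\bx$, the lexicographically largest column of that height to which (S1) does not apply; or the same holds for rows.
\end{itemize}
If $\bb_i$ is not skipped, then $N(\bb_i)$ is arithmetically encoded with the following probability.
\begin{itemize}
\item[(E1)] For a single symbol, it is uniform on $\{0,\dots,mn-1\}$.
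\item[(E2)] For any other small block, it is uniform on the integers of the shortest available interval of $\bb_i$.
\item[(E3)] For a large block, it is $|\cT_i|/|\cT_{i-1}|$.
\end{itemize}
The codeword consists of Elias codes~\cite{El75} for $m$ and $n$, which take $O(\log mn)$ bits, the arithmetic codeword, and the rank of $\bp$ in $[\bp]$ in $\lceil\log mn\rceil$ bits. Its length is $\ell(\bp)$.

In the notation of~\cite{OM17}, (S1) removes the blocks outside $\mathcal B(\bp)$, and (S2) and (S3) are the omissions in steps (P-i) and (P-ii). The convention $m\le n$ made there is not needed here.

The code in~\cite{OM17} is defined only for primitive inputs. To give $E[\ell]$ a meaning for all sources, we add one bit that records the kind of $\bp$, and we allow the value $mn$ in (E1) when $\bp$ is not primitive. On primitive inputs, this bit is the only change. For sources that emit only primitive blocks, everything below also holds without it.

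\section{Evaluation of the Algorithm}
Theorem~\ref{th:main} is the main result.

\begin{theorem}\label{th:main}
Let $\sX$ be a general source, and let $\ell$ be the codeword length of Section~\ref{sec:code}.
\begin{itemize}
\item[(i)] If $\sX$ is stationary, then $E[\ell(X^{[m,n]})]/mn$ and $H(X^{[m,n]})/mn$ converge to the same limit as $m,n\to\infty$. In particular, (\ref{eq:claim}) holds.
\item[(ii)] Without stationarity, (\ref{eq:claim}) holds whenever
\begin{equation}
\limsup_{m,n\to\infty}\frac{H(W_{K,L})}{KL}\le\hat H(\sX).
\label{eq:cond}
\end{equation}
\item[(iii)] With no assumption on $\sX$,
\[
\limsup_{m,n\to\infty}\frac{E[\ell(X^{[m,n]})]}{mn}=\hat H(\sY)\ge\hat H(\sX).
\]
Thus (\ref{eq:claim}) holds if and only if $\hat H(\sY)=\hat H(\sX)$.
\end{itemize}
\end{theorem}

Lemma~4 of~\cite{OM17} asserts equality in~(\ref{eq:cond}). Part~(ii) therefore includes every source to which the original argument applies.

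We need two lemmas. The first is the telescoping computation of~\cite{OM17}, with the check of decodability supplied.

\begin{lemma}\label{le:len}
The code is a prefix code, and for every $\bp\in\cX^{[m,n]}$,
\[
\log|\cT(\bp)|\le\ell(\bp)\le\log|\cT(\bp)|+\Delta,
\]
where $\Delta=O((\log mn)^3)$ does not depend on $\bp$.
\end{lemma}

\begin{IEEEproof}
The skipping rules and the distributions (E1)--(E3) depend only on the size, the kind and the earlier frequencies. So does the value of a skipped frequency. It is zero in (S1), and it is the single point in (S2). In (S3), if $\bb=\bx\!:\!\bv$, then no column larger than $\bx$ occurs, so (\ref{eq:marg}) gives
\[
N(\bb)=N(\bv)-\sum_{\ba<\bx}N(\ba\!:\!\bv).
\]
All blocks on the right precede $\bb$. The other cases of (S3) are the same, because replacing one row or column by a lexicographically smaller one moves a block earlier in the list. The decoder therefore recovers all frequencies in turn, then $[\bp]$, then $\bp$, and it knows where the codeword ends.

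It also follows that $\cT_i=\cT_{i-1}$ at each skipped step. By~(\ref{eq:ends}), the probabilities in (E3) then have product $|[\bp]|/|\cT(\bp)|$. Together with the rank, they contribute between $\log|\cT(\bp)|$ and $\log|\cT(\bp)|+\lceil\log mn\rceil$ bits. Everything else contributes at most $S\log(mn+1)+O(\log mn)$ bits. Finally, $KL\le J^{KL}\le\log_J mn$, so $S\le KLJ^{KL}\le(\log_J mn)^2$.
\end{IEEEproof}

\begin{lemma}\label{le:tile}
For every general source, $1\le k\le K$ and $1\le l\le L$,
\[
\frac{H(Y^{[m,n]})}{mn}\le\frac{H(W_{k,l})}{kl}+\Bigl(\frac km+\frac ln\Bigr)\log J.
\]
\end{lemma}

\begin{IEEEproof}
Write $X=X^{[m,n]}$ and $Y=Y^{[m,n]}$. Type classes are closed under cyclic shifts, so the distribution of $Y$ is shift-invariant. Hence each fixed $k\times l$ window of $Y$ equals $\bw$ with probability $E[N(\bw|Y)]/mn$. Since $\bw$ is small, $N(\bw|Y)=N(\bw|X)$. Each such window is therefore distributed as $W_{k,l}$.

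Cut $Y$ into $\lfloor m/k\rfloor\lfloor n/l\rfloor$ disjoint windows and at most $kn+lm$ remaining symbols. Subadditivity gives $H(Y)\le\frac{mn}{kl}H(W_{k,l})+(kn+lm)\log J$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
With $X,Y$ as above, $H(Y|X)=E[\log|\cT(X)|]$ by definition. Lemma~\ref{le:len} gives
\begin{equation}
H(X)\le E[\ell(X)]\le H(Y|X)+\Delta\le H(Y)+\Delta,
\label{eq:chain}
\end{equation}
where $\Delta/mn\to0$.

(i) Fix $k$ and $l$. For large $m,n$ we have $k\le K$ and $l\le L$. The random window wraps around with probability at most $k/m+l/n$, and otherwise it is distributed as $X^{[k,l]}$. Entropy is continuous on the distributions over the fixed finite set $\cX^{[k,l]}$, so $H(W_{k,l})\to H(X^{[k,l]})$. As $k,l$ are arbitrary, (\ref{eq:chain}) and Lemma~\ref{le:tile} give
\[
\limsup_{m,n\to\infty}\frac{E[\ell(X)]}{mn}\le h:=\inf_{k,l\ge1}\frac{H(X^{[k,l]})}{kl}.
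\]
Also $h\le H(X)/mn\le E[\ell(X)]/mn$, so both ratios converge to $h$.

(ii) Combine (\ref{eq:chain}), Lemma~\ref{le:tile} with $(k,l)=(K,L)$, and~(\ref{eq:cond}). The error term vanishes because $K/m+L/n\to0$.

(iii) Apply the code to $Y$. Since $\cT(Y)=\cT(X)$, Lemma~\ref{le:len} gives
\[
H(Y)\le E[\ell(Y)]\le E[\ell(X)]+\Delta.
\]
With (\ref{eq:chain}), this shows that $|E[\ell(X)]-H(Y)|\le\Delta$ and $H(X)\le H(Y)+\Delta$. Divide by $mn$ and take upper limits.
\end{IEEEproof}

\section{Counterexample for General Sources}\label{sec:counter}
Some restriction on the source is unavoidable in~(\ref{eq:claim}). This remains so if the inputs are primitive and are all corners of one infinite array.

\begin{theorem}\label{th:counter}
For each $m,n\ge J^J$, let a binary prefix code with length function $\ell$ be defined on at least the primitive blocks of $\cX^{[m,n]}$. There is an infinite array $\bz$ over $\cX$ such that, for all sufficiently large $m$ and $n$, its top left corner $\bz^{[m,n]}$ is primitive and
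\[
\ell(\bz^{[m,n]})\ge mn\log J-(m+n).
\]
The deterministic source $X^{[m,n]}=\bz^{[m,n]}$ has $\hat H(\sX)=0$, while the left side of~(\ref{eq:claim}) is at least $\log J$.
\end{theorem}

\begin{IEEEproof}
We use the usual incompressibility argument. Choose the symbols of $\bz$ independently and uniformly. A nonzero cyclic shift moves every position, so it fixes at most $J^{mn/2}$ blocks. Hence $\bz^{[m,n]}$ is non-primitive with probability at most $mnJ^{-mn/2}$.

By Kraft's inequality, at most $2^t$ blocks have codewords shorter than $t$. So $\bz^{[m,n]}$ has a codeword shorter than $mn\log J-(m+n)$ with probability at most $2^{-(m+n)}$.

Both bounds are summable over $(m,n)$. By the Borel--Cantelli lemma, almost every $\bz$ meets only finitely many of these events. Fix one such $\bz$.
\end{IEEEproof}

The step that fails in~\cite{OM17} is in the proof of Lemma~4, where the averaged distribution of the $K\times L$ subblocks of $X^{[m,n]}$ is identified with the distribution of $X^{[K,L]}$. A general source need not relate the two. For the source of Theorem~\ref{th:counter} applied to the 2D CSE, $H(X^{[K,L]})=0$, whereas (\ref{eq:chain}) and Lemma~\ref{le:tile} force $H(W_{K,L})/KL\to\log J$.

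\section{Conclusion}
Resampling within a type class reduces the evaluation of the 2D CSE to one application of subadditivity. It shows that the average rate converges to the entropy rate for every stationary source, and that its upper limit equals the sup-entropy rate under condition~(\ref{eq:cond}). For an arbitrary general source, the upper limit is the sup-entropy rate of the resampled source. This can exceed the sup-entropy rate of the source itself, which no family of prefix codes attains for all general sources.

\begin{thebibliography}{99}

\bibitem{DB10}
D.~Dub\'e and V.~Beaudoin, ``Lossless data compression via substring enumeration,'' in \emph{Proc. Data Compression Conference}, pp.~229--238, 2010.

\bibitem{Yo11}
H.~Yokoo, ``Asymptotic optimal lossless compression via the CSE technique,'' in \emph{Proc. Data Compression, Communications and Processing}, pp.~11--18, 2011.

\bibitem{DY11}
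D.~Dub\'e and H.~Yokoo, ``The universality and linearity of compression by substring enumeration,'' in \emph{Proc. IEEE International Symposium on Information Theory}, 2011.

\bibitem{OM17}
T.~Ota and H.~Morita, ``Two-dimensional source coding by means of subblock enumeration,'' arXiv:1701.06733, 2017.

\bibitem{OMM19}
T.~Ota, H.~Morita, and A.~Manada, ``A universal two-dimensional source coding by means of subblock enumeration,'' \emph{IEICE Trans. Fundamentals}, vol.~E102-A, no.~2, pp.~440--449, 2019.

\bibitem{KMSS13}
T.~Kr\"uger, G.~Mont\'ufar, R.~Seiler, and R.~Siegmund-Schultze, ``Universally typical sets for ergodic sources of multidimensional data,'' \emph{Kybernetika}, vol.~49, no.~6, pp.~868--882, 2013.

\bibitem{BDS16}
Y.~Baryshnikov, J.~Duda, and W.~Szpankowski, ``Types of Markov fields and tilings,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, 2016.

\bibitem{Ga14}
D.~Galvin, ``Three tutorial lectures on entropy and counting,'' arXiv:1406.7872, 2014.

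\bibitem{MW04}
N.~Merhav and M.~J. Weinberger, ``On universal simulation of information sources using training data,'' \emph{IEEE Trans. Inform. Theory}, vol.~50, no.~1, pp.~5--20, 2004.

\bibitem{Ge93}
H.-O. Georgii, ``Large deviations and maximum entropy principle for interacting random fields on $\mathbb Z^d$,'' \emph{Ann. Probab.}, vol.~21, no.~4, pp.~1845--1875, 1993.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{El75}
P.~Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inform. Theory}, vol.~IT-21, no.~2, pp.~194--203, 1975.

\end{thebibliography}

\end{document}
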